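# Ongoing plasticity makes sharply tuned association modules agree on one distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Pecevski and Maass (2016), every random variable has its own module of spiking neurons. The modules learn separately, so their conditional probabilities generally contradict each other. We ask whether the network can settle these contradictions through its own activity, without further examples. We prove that it can, for sharply tuned modules in the limit of high firing rates. Each module only has to move one quantum of excitability from its new output to its old one. Activity and excitabilities then jointly form an exact Gibbs sampler. For positive initial excitabilities, its equilibrium tends to Besag's maximum pseudo-likelihood estimate as the quantum tends to zero.

Suppose also that the target distribution has the dependency structure assumed by the network and has no rare local patterns. Then a small learning objective and a small quantum guarantee accurate equilibrium posteriors, without any assumption on mixing. With full tables over Markov blankets of bounded size, small disagreements decay to a noise floor at a rate independent of network size and mixing time. In this case $n$ examples of $K$ variables and a sufficiently small quantum give total variation error $O(\sqrt{K/n})$, which is the optimal order.

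## Significance statement

Circuits that learn about overlapping parts of the world can acquire beliefs that fit no single picture of it. Repairing them seems to require a supervisor who can inspect all circuits, or a record of past experience. In an idealized spiking model we show that spontaneous activity and a local rule suffice. The compromise that the circuits reach is a classical statistical estimator, and the rule can stay active indefinitely without erasing what was learnt.

## Introduction

Pecevski and Maass (2016) showed how a spiking network can learn a distribution $p^*$ from examples. One *stochastic association module* per variable learns the joint statistics of that variable and its Markov blanket, through spike-timing-dependent plasticity (STDP) and intrinsic plasticity. Afterwards plasticity is switched off, and the network answers queries by sampling.

Their convergence theorem concerns a sum of errors of the individual modules. After finitely many examples, however, the modules usually do not hold the conditionals of any one distribution. The stationary distribution of such a network has no general closed form, and it depends on the firing order. Standard perturbation bounds on its error contain a factor that measures how slowly the network mixes (Heckerman et al., 2000; Mitrophanov, 2005). This factor can be exponential in the number of variables.

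Pecevski and Maass note that their method resembles maximum pseudo-likelihood (Besag, 1975), except that the conditionals do not come from a common model. They also note that it needs no sleep phase. These two remarks suggest a question. *Can plasticity during the network's own activity supply the missing common model?*

We show that it can, in modules whose hidden neurons are sharply tuned. We give a local rule, compute the equilibrium of the plastic network exactly, and identify its limit for slow learning as Besag's estimator. We then derive error bounds and a convergence rate in which the mixing time does not appear.

## Results

### Sharply tuned modules

Let $\mathbf y=(y^1,\dots,y^K)$ have entries in $\{1,\dots,L\}$, with $L\ge2$. Module $k$ sorts the values of the other variables into *contexts*. We write $c_k(\mathbf y)$ for its current context, and regard contexts of different modules as distinct. For each context $c$ and value $l$ the module has one hidden neuron $(c,l)$. This neuron can fire only in context $c$, and its spike sets $y^k=l$. We call such modules *sharply tuned*, and we take the tuning as given. The total number of hidden neurons is $J$.

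The main case is that of *blanket contexts*: $c_k(\mathbf y)=\mathbf y^{B(k)}$, where $B(k)$ is the set of neighbors of $k$ in an undirected graph. This is the architecture of Pecevski et al. (2011), and it includes higher-order effects such as explaining away. Coarser contexts, such as the leaves of a decision tree, give smaller modules.

The *excitability* $m(c,l)$ is the exponential of the neuron's bias, normalized to sum to one within each module. Put $m(c)=\sum_l m(c,l)$. In context $c$, a module with frozen parameters outputs $l$ with probability $m(c,l)/m(c)$.

As in the theory of Pecevski and Maass, we take the limit of high firing rates, in which a module fires as soon as its refractory period ends. The modules fire one at a time, each once per *sweep*. The order is arbitrary and may vary between sweeps, but it does not depend on the activity.

To first order in the learning rate $\eta$, the original intrinsic plasticity multiplies the excitabilities of a module by $1-\eta$ and adds $\eta$ to the neuron that fired. With rate $1/i$ for the $i$-th example, this produces the empirical frequencies. We denote the excitabilities at the end of training by $m_0$.

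Leaving this update on during spontaneous activity, at a constant rate, would destroy the memory. Each conditional distribution is then a bounded martingale, so it converges. At each visit to its context it moves at least a fraction $\eta$ toward a point mass. Hence it becomes deterministic in every context that is visited infinitely often.

### A rule that exchanges the old output for the new one

Let $\eta=1/N$, and let all excitabilities be multiples of $\eta$. Suppose that module $k$ is about to fire in context $c$, and that its expiring output is $a$. The *exchange rule* has three steps:

1. Increase $m(c,a)$ by $\eta$.
2. Let neuron $(c,b)$ fire with probability proportional to $m(c,b)$, which sets $y^k=b$.
3. Decrease $m(c,b)$ by $\eta$.

The module thus treats the current network state as an example and unlearns its own response. It uses only its present input and its last output. Each context acts as an urn into which the old value is dropped and from which the new one is drawn. The totals $m(c)$ never change.

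The rule stays active during inference. It makes the network an exact Gibbs sampler for activity and excitabilities together, however inconsistent the modules are (Lemma 1 in Methods). The equilibrium does not depend on the firing order. We write $\pi$ for the equilibrium distribution of $\mathbf y$.

### The modules settle on the maximum pseudo-likelihood estimate

Let $\mathcal P$ be the set of strictly positive distributions $p$ for which $p(y^k\mid\mathbf y^{\setminus k})$ depends on the other variables only through $c_k(\mathbf y)$, for every $k$. We write these conditionals as $p(l\mid c)$. For blanket contexts, $\mathcal P$ consists of the positive Markov random fields on the graph. The discrepancy between the modules and $p$ is

$$D(m\|p)=\sum_{c,l}m(c,l)\log\frac{m(c,l)}{m(c)\,p(l\mid c)}. \tag{1}$$

For positive $m_0$, the function $D(m_0\|p)$ has a unique minimizer $\hat p\in\mathcal P$. If $m_0$ holds empirical frequencies, this function is a constant minus the average log pseudo-likelihood of the examples. So $\hat p$ is Besag's estimator. Put $\hat m(c,l)=m_0(c)\,\hat p(l\mid c)$.

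Theorem 1 in Methods shows that, for arbitrary contexts and positive $m_0$, the equilibrium satisfies

$$\pi\to\hat p,\qquad m\to\hat m\qquad\text{as }\eta\to0.$$

The input probabilities $m(c)$ cancel from the output probabilities of a frozen module. Here they determine how much weight each opinion receives.

The compromise improves the fit to every candidate target at once, since

$$D(\hat m\|p)=D(m_0\|p)-D(m_0\|\hat p)\qquad\text{for all }p\in\mathcal P. \tag{2}$$

### Example: Three modules reach a compromise

Take three binary variables on a path, with examples that are symmetric in the two values. All three variables agree in 65% of the examples. The middle variable is the odd one out in 10%, and each end variable is the odd one out in 12.5%.

Modules 1 and 3 learn to copy $y^2$ with probability $0.775$. When $y^1=y^3$, module 2 learns to join them with probability $13/15\approx0.867$. In a Markov chain with copying probability $\theta$, the latter probability is $f(\theta)=\theta^2/(\theta^2+(1-\theta)^2)$. Since $f(0.775)\approx0.922$, the modules disagree. In the frozen network with firing order $1,3,2$, the probability of $y^1=y^2$ alternates forever between $0.775$ and about $0.739$.

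Under the exchange rule, the probabilities that modules 1 and 2 assign to the event $y^1=y^2$ keep their sum $1.55$, up to $\eta$. The limiting chain therefore satisfies $\theta+0.75f(\theta)+0.125=1.55$. This gives $\theta=3/4$ and $f(\theta)=9/10$.

### The learning objective controls all equilibrium answers

Let $p^*\in\mathcal P$, and let $m^*(c,l)$ be its probability of context $c$ together with value $l$. Define

$$\mathcal U=\sum_{c,l}m^*(c,l)\log\frac{m^*(c,l)}{m_0(c,l)}.$$

For blanket contexts this is the objective of Pecevski and Maass (2016, eq. 80). Suppose that all $m^*(c,l)\ge\delta$, and that $\mathcal U$ and $J\eta\log N$ are small in terms of $\delta$. Theorem 2 gives

$$\max_{\mathbf y}\Big|\log\frac{\pi(\mathbf y)}{p^*(\mathbf y)}\Big|=O_\delta\Big(\sqrt{K\,(\mathcal U+J\eta\log N)}\Big).$$

The same bound holds for the posterior under any clamped evidence, however improbable that evidence is. The order $\sqrt{K\mathcal U}$ is already attained by independent fair bits that are all learnt with the same small bias.

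### Agreement is fast even when sampling is slow

Now take blanket contexts of bounded size, with $L$ bounded and $\hat m$ bounded away from zero. Suppose that $D(m_0\|\hat p)$ and $K\eta\log N$ are below fixed constants. Theorem 3 shows that after $t$ sweeps

$$\mathbb E\,D(m_t\|\hat p)\le e^{-\eta t/C}D(m_0\|\hat p)+CK\eta\log N.$$

The constant $C$ depends neither on $K$ nor on the mixing time. The modules come to agree even if the activity stays in a single mode throughout. The reason is that every contradiction shows up in a cycle of four states involving two neighboring variables, and such cycles are explored within every mode.

For targets in $\mathcal P$ with bounded blankets and $m^*\ge\delta$, a sufficiently small $\eta$ then gives expected total variation error $O(\sqrt{K/n})$ from $n$ examples (Theorem 4). For $n\ge K$ no estimator achieves a better order, even for independent, nearly fair bits. This lower bound is a standard consequence of Assouad's lemma (see Devroye et al., 2020).

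## Discussion

In a frozen network with inconsistent modules, activity circulates around short cycles of states. Under the exchange rule, each passage around such a cycle weakens the preference that drives it. The information that determines $\hat p$ is unchanged by every closed cycle. This is why the rule removes contradictions and preserves the memory.

### Related work

The frozen network is a dependency network in the sense of Heckerman et al. (2000). Takabatake and Akaho (2026) bound the error in the *full conditionals* of its stationary distribution, and prove consistency as the number of examples grows. Lin et al. (2023) obtain perturbation bounds for graphical models under a factorization assumption on the perturbed stationary law. Theorem 2 controls every joint probability, and it achieves this by changing the sampler. Lowd (2012) converts dependency networks into Markov networks through an offline computation on the tables.

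Unlearning during sleep was proposed by Crick and Mitchison (1983) and Hopfield et al. (1983). Thiele et al. (2017) used it in spiking networks. The closest biological proposal known to us is that of Gierlich et al. (2025), in which Hebbian and anti-Hebbian plasticity use spike timing to align reciprocal weights. The exchange rule shares the idea of removing temporal asymmetry. It applies to interactions of any order, and we obtain its exact equilibrium, its statistical limit and a convergence rate.

Several of our tools have precedents. Coupling a sampler to a finite reservoir with a conserved total goes back to Creutz (1983). Herded Gibbs sampling (Bornn et al., 2013) also keeps changing weights for each context, in order to derandomize given conditionals. Our equilibrium is a conditional law on tables of the kind studied by Diaconis and Sturmfels (1998). Entropy dissipation has been used to obtain local equilibrium without mixing by Holley (1971) and Liu et al. (2024), and Jayakumar et al. (2024) show that metastable samples suffice for learning. Lemma 3 is a quantitative form of Grimmett's (1973) proof of the Hammersley–Clifford theorem.

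Daskalakis et al. (2025) give total variation guarantees for offline pseudo-likelihood estimation of Ising models with an unknown graph. Our graph is known, and the statistical step in Theorem 4 is a second-order expansion. The point of that theorem is that the network itself attains the optimal order.

### Predictions and open questions

The rule predicts that, during spontaneous activity, a neuron loses excitability when it takes over from a competitor, and the competitor gains the same amount. We do not know whether cortical circuits behave in this way.

Our proofs do not cover broadly tuned mixture modules or finite firing rates. They treat one query at a time, with fixed evidence. The activity may also still need exponential time to reach $\pi$, as in an ordinary Gibbs sampler. The fast convergence concerns the excitabilities.

### Summary

Sharply tuned modules that have learnt separately can compute a common pseudo-likelihood estimate through their own activity. Keeping this plasticity on yields equilibrium guarantees that do not depend on mixing.

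## Methods

### Definitions and assumptions

Arrays are indexed by the hidden neurons. They carry the Euclidean inner product and norm, and $\mathbf 1_{c,l}$ denotes a unit array. Functions and inequalities apply entrywise. We write $M=Nm$ for the integer counts. The initial state $\mathbf y_0$ is arbitrary.

**Walks.** A *move* changes one variable from $a$ to $b$ in a context $c$, and has the vector $\mathbf 1_{c,b}-\mathbf 1_{c,a}$. The vector $v_\gamma$ of a walk $\gamma$ is the sum over its moves. A *direct* walk between two states changes each differing variable once, so its vector has norm at most $\sqrt{2K}$.

Let $\mathcal T$ be the space of arrays orthogonal to the vectors of all closed walks, and let $P$ be the orthogonal projection onto $\mathcal T$. An array $h$ lies in $\mathcal T$ exactly when there is a function $\Phi$ with $\langle v_\gamma,h\rangle=\Phi(\text{end})-\Phi(\text{start})$ for all walks. Taking $p\propto e^\Phi$ shows that $\mathcal T$ consists of the arrays $\log p(l\mid c)+\beta(c)$, with $p\in\mathcal P$ and $\beta$ arbitrary.

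When the activity follows $\gamma$, the exchange rule changes $M$ by $-v_\gamma$. This walk and a direct walk with the same endpoints differ by a closed walk. Hence, at all times,

$$\|P(m-m_0)\|\le\eta\sqrt{2K}. \tag{3}$$

**The estimator.** If $m_0>0$, the strictly concave function $\langle m_0,h\rangle-\sum e^h$ attains its maximum on $\mathcal T$. At the maximum, $\hat m=e^h$ satisfies

$$\log\hat m\in\mathcal T,\qquad P\hat m=Pm_0. \tag{4}$$

Functions of $c$ alone lie in $\mathcal T$. Therefore $\hat m(c,l)=m_0(c)\hat p(l\mid c)$ for some $\hat p\in\mathcal P$. Pairing (4) with the array $\log\hat p(l\mid c)-\log p(l\mid c)$ gives (2). Thus $\hat p$ is the unique minimizer described in Results.

**Two inequalities.** Probability vectors satisfy $\|q-p\|^2\le D_{KL}(q\|p)\le\sum(q-p)^2/p$, where the first bound follows from Pinsker's inequality. With $m^p(c,l)=m(c)p(l\mid c)$, this gives

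$$\|m-m^p\|^2\le D(m\|p)\le\sum\frac{(m-m^p)^2}{m^p}. \tag{5}$$

If $p^*\in\mathcal P$ and $m^*\ge\delta$, the same bounds and the chain rule give

$$D(m_0\|p^*)\le\sum m_0\log\frac{m_0}{m^*}\le\frac{\|m_0-m^*\|^2}{\delta}\le\frac{\mathcal U}{\delta}. \tag{6}$$

### The equilibrium of the plastic network

For $p\in\mathcal P$, define a law on states and count arrays with the given context totals:

$$Q_p(\mathbf y,M)=p(\mathbf y)\,\omega(M)\prod_{c,l}p(l\mid c)^{M(c,l)},\qquad \omega(M)=\prod_c\frac{(Nm_0(c))!}{\prod_lM(c,l)!}.$$

Under $Q_p$, the state and the multinomial urns are independent. There are at most $(N+1)^J$ count arrays. The probability bounds for types (Cover and Thomas, 2006, Theorem 11.1.4), applied to each urn, give

$$(N+1)^{-J}e^{-ND(m\|p)}\le Q_p(M)\le e^{-ND(m\|p)}. \tag{7}$$

In this subsection some variables may be clamped to evidence $\mathbf e$, which agrees with $\mathbf y_0$. Their modules are not updated. Let $\mathcal C$ be the set of pairs $(\mathbf y,M)$ reachable from $(\mathbf y_0,M_0)$ by updates of the other modules.

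**Lemma 1.** *Let $p\in\mathcal P$.*

*(a) An update of module $k$ resamples $(\mathbf y,M)$ from $Q_p$, conditionally on $\mathbf y^{\setminus k}$ and $M^+=M+\mathbf 1_{c_k(\mathbf y),y^k}$.*

*(b) The law of $(\mathbf y,M)$ converges to $\Pi=Q_p(\cdot\mid\mathcal C)$. On $\mathcal C$, this law is proportional to $\omega(M)$.*

*(c) Suppose that all $p(l\mid c)\ge\delta$, and put $\Gamma=J\log(N+1)+K\log(1/\delta)$. Then*

$$-\log Q_p(\mathbf y,M)\le ND(m\|p)+\Gamma. \tag{8}$$

*After any fixed number of updates, and for every $s>0$,*

$$\Pr\{D(m\|p)\ge D(m_0\|p)+s\}\le e^{2\Gamma-Ns}. \tag{9}$$

*Proof.* (a) Given $\mathbf y^{\setminus k}$ and $M^+$, the choice $y^k=b$ forces $M=M^+-\mathbf 1_{c,b}$. The factor $p(b\mid c)$ in $p(\mathbf y)$ cancels the factor removed from the urn. The remaining weight $\omega(M^+-\mathbf 1_{c,b})$ is proportional to $M^+(c,b)$, as in the exchange rule.

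(b) The same cancellation shows that $Q_p/\omega$ is constant on $\mathcal C$. Every update preserves $\Pi$, can be undone, and leaves the pair unchanged with positive probability. Hence any $|\mathcal C|$ consecutive sweeps have a transition matrix on $\mathcal C$ with uniformly positive entries. This implies convergence.

(c) Each $p(y^k\mid y^1,\dots,y^{k-1})$ is an average of full conditionals, so $p(\mathbf y)\ge\delta^K$. Together with (7), this proves (8). The initial law is bounded pointwise by $Q_p/Q_p(\mathbf y_0,M_0)$. This bound persists because every update preserves $Q_p$. Summing it over the event in (9), and using (7) and (8), proves (9). ∎

Inequality (9) is uniform in time. It shows that errors do not accumulate although the learning rate is constant. The next lemma reduces accuracy to a lower bound on $Q_p(\mathcal C)$.

**Lemma 2.** *Let $p\in\mathcal P$ satisfy $m^p\ge\delta$. Suppose that*

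$$R:=\frac{-\log Q_p(\mathcal C)+(J+1)\log(N+1)}{N}\le\frac{\delta^2}{4}.$$

*Then $\Pi\{D(m\|p)>R\}\le1/(N+1)$, and every state that agrees with the evidence satisfies*

$$\Big|\log\frac{\pi(\mathbf y)}{p(\mathbf y\mid\mathbf e)}\Big|\le\frac{3\sqrt{KR}}{\delta}.$$

*Proof.* Call $M$ good if $D(m\|p)\le R$. By (7),

$$\Pi(\mathbf y,\,M\text{ not good})\le\frac{p(\mathbf y)}{N+1}. \tag{10}$$

This proves the first claim.

For good $M$, write $m=m^p(1+u)$. By (5), $\|u\|\le\sqrt R/\delta\le1/2$, so all counts are positive. Let $(\mathbf y,M)\in\mathcal C$ with $M$ good, and let $\mathbf y'$ agree with the evidence. Fix a direct walk from $\mathbf y$ to $\mathbf y'$, with moves $a_i\to b_i$ in contexts $c_i$ and with vector $v$. It uses each module at most once, so the network can follow it. Hence $(\mathbf y',M-v)\in\mathcal C$, and

$$\frac{\Pi(\mathbf y',M-v)}{\Pi(\mathbf y,M)}=\prod_i\frac{M(c_i,b_i)}{M(c_i,a_i)+1}\ge\frac{p(\mathbf y')}{p(\mathbf y)}\prod_i\frac{1+u(c_i,b_i)}{1+u(c_i,a_i)+\eta/\delta}.$$

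Use $\log(1+x)\ge-2|x|$ for $|x|\le1/2$ in the numerators, $\log(1+x)\le x$ in the denominators, and Cauchy–Schwarz. The last product is then at least $e^{-\varepsilon}$, where $\varepsilon=(\sqrt{5KR}+K\eta)/\delta$.

Choose $\mathbf y$ to maximize $f=\pi/p$, so that $f(\mathbf y)\ge1$. Summing over good $M$ and using (10) gives

$$f(\mathbf y')\ge e^{-\varepsilon}\Big(f(\mathbf y)-\frac1{N+1}\Big)\ge e^{-\varepsilon-\eta}f(\mathbf y).$$

Since $J\ge2K$, we have $(K+1)\eta\le R\le\sqrt R/2$. Thus $\varepsilon+\eta\le3\sqrt{KR}/\delta$. This bounds the oscillation of $\log f$ on the states that agree with $\mathbf e$. Both $\pi$ and $p(\cdot\mid\mathbf e)$ sum to one on these states, and the claim follows. ∎

**Theorem 1.** *Fix any contexts and any $m_0$ with positive rational entries, and clamp no variables. Let $N\to\infty$ through integers for which $Nm_0$ is integral. Then $\pi\to\hat p$, and $m\to\hat m$ in probability under $\Pi$.*

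*Proof.* By (4), $\hat m-m_0\in\mathcal T^\perp$. Hence $\hat m-m_0=-\sum_i\alpha_iv_{\gamma_i}$ for finitely many closed walks $\gamma_i$. Reversing walks if necessary, we may take $\alpha_i\ge0$. Adding an approach and its reversal, we may let every walk start at $\mathbf y_0$.

For $r=0,\dots,N$, put $M^{(r)}=M_0-\sum_i\lfloor r\alpha_i\rfloor v_{\gamma_i}$. This array is within $O(1)$ of $(N-r)m_0+r\hat m$, whose entries are at least a fixed positive multiple of $N$. Passing from $M^{(r)}$ to $M^{(r+1)}$ takes $O(1)$ moves. For large $N$, no count reaches zero on the way. Therefore $(\mathbf y_0,M^{(N)})\in\mathcal C$.

Since $M^{(N)}=N\hat m+O(1)$, inequalities (5) and (8) give $-\log Q_{\hat p}(\mathcal C)=O(\log N)$. Lemma 2 applies with $R\to0$. Together with (5), it gives both conclusions. ∎

**Theorem 2.** *For any contexts, let $p^*\in\mathcal P$ satisfy $m^*\ge\delta$. Suppose that*

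$$R^*:=\frac{\mathcal U}{\delta}+\frac{3J\log(2N/\delta)}{N}\le\frac{\delta^2}{16}.$$

*Then, for any evidence $\mathbf e$ and every state that agrees with it,*

$$\Big|\log\frac{\pi(\mathbf y)}{p^*(\mathbf y\mid\mathbf e)}\Big|\le\frac{6\sqrt{KR^*}}{\delta}.$$

*Proof.* By (6), $\|m_0-m^*\|\le\delta/2$. Hence $m_0\ge m^*/2$ and $m^{p^*}\ge\delta/2$. The class $\mathcal C$ contains the initial pair, so (6) and (8) give $-\log Q_{p^*}(\mathcal C)\le N\mathcal U/\delta+\Gamma$. Lemma 2 now applies with $\delta/2$ in place of $\delta$ and with $R\le R^*$. ∎

### Proof that agreement does not require mixing

From now on no variables are clamped, and we use blanket contexts with $|B(k)|\le d$. The letter $C$ denotes constants that depend only on $d$, $L$ and $\delta$, and may change from line to line. The same applies to constants in $O(\cdot)$. In particular $J\le CK$.

**Contradictions are local.** A *square* on an edge $\{j,k\}$ is a closed walk that changes $y^j$, changes $y^k$, restores $y^j$ and restores $y^k$. Its vector $v_s$ depends only on the two new values and on the starting values in $B(j)\cup B(k)$. We identify squares that share these data, so there are at most $C$ per edge.

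**Lemma 3.** *Every array $g$ satisfies $\|g-Pg\|^2\le C\sum_s\langle v_s,g\rangle^2$.*

*Proof.* Put $g_k(\mathbf y)=g(c_k(\mathbf y),y^k)-g(c_k(\mathbf y),1)$. Let $\mathbf y[A]$ agree with $\mathbf y$ on $A$ and equal 1 elsewhere. Möbius inversion gives $g_k=\sum_Ag_{k,A}$, where

$$g_{k,A}(\mathbf y)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}g_k(\mathbf y[A']).$$

This term depends only on the variables in $A$, and it vanishes if one of them equals 1. It is identically zero unless $k\in A\subseteq\{k\}\cup B(k)$.

For adjacent $j,k\in A$, the difference $g_{k,A}-g_{j,A}$ is a signed sum, over $A'\subseteq A\setminus\{j,k\}$, of the expressions

$$g_j(\mathbf y[A'\cup\{j\}])+g_k(\mathbf y[A'\cup\{j,k\}])-g_j(\mathbf y[A'\cup\{j,k\}])-g_k(\mathbf y[A'\cup\{k\}]).$$

Each expression is zero or equals $\langle v_s,g\rangle$ for a square on $\{j,k\}$.

For each nonempty $A$, choose $j(A)\in A$. If $A$ is not a clique, choose a vertex that is not adjacent to some other vertex of $A$, so that $g_{j(A),A}=0$. Then only cliques contribute to $\Phi=\sum_Ag_{j(A),A}$. Consequently

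$$h(c_k(\mathbf y),y^k)=g(c_k(\mathbf y),1)+\sum_{A\ni k}g_{j(A),A}(\mathbf y)$$

is a well-defined array, and it lies in $\mathcal T$ with potential $\Phi$.

An entry of $g-h$ in module $k$ is the sum of $g_{k,A}-g_{j(A),A}$ over $k\in A\subseteq\{k\}\cup B(k)$. It is therefore a signed sum of at most $4^d$ terms $\langle v_s,g\rangle$, with $s$ on edges at $k$. Squaring and summing gives the claim. ∎

**Local contradictions dissipate relative entropy.** Put $\bar m=\max(m,\delta/2)$ and $\kappa_s=\langle v_s,\log\bar m\rangle$. Then $|\kappa_s|\le C$. Let $F_t$ be the Kullback–Leibler divergence of the law of $(\mathbf y,M)$ after $t$ sweeps from $Q_{\hat p}$.

**Lemma 4.** *Suppose that $\Pr\{m\ne\bar m\}\le\eta$ after every update. With expectations taken after $t$ sweeps,*

$$\sum_s\mathbb E\,\kappa_s^2\le C\,(F_t-F_{t+1}+K\eta).$$

*Proof.* Number the modules in the order of the next sweep, and let $\mu^0,\dots,\mu^K$ be the successive laws. Put $\sigma_i=D_{KL}(\mu^{i-1}\|\mu^i)$. By Lemma 1(a), the density $\mu^i/Q_{\hat p}$ depends only on quantities that update $i$ leaves fixed. Its logarithm therefore has the same mean under $\mu^{i-1}$ and $\mu^i$. It follows that

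$$F_t-F_{t+1}=\sum_i\sigma_i.$$

Fix a square on $\{j,k\}$, and write $\kappa$ for $\kappa_s$. Let $I=B(j)\cup B(k)$, which contains $j$ and $k$. Let $W$ consist of $I$ and its neighbors. Let $\nu^i$ be the joint law, under $\mu^i$, of the outputs and counts of the modules in $W$.

Only updates in $W$ change these quantities. Since $\|\sqrt\nu-\sqrt{\nu'}\|^2\le D_{KL}(\nu\|\nu')$, data processing and the triangle inequality give

$$\|\sqrt{\nu^i}-\sqrt{\nu^0}\|\le\rho:=\sum_{i'\in W}\sqrt{\sigma_{i'}}.$$

Let $f$ be a function of these quantities with $|f|\le C|\kappa|$. Write $\nu^i-\nu^0=2x\sqrt{\nu^0}+x^2$, where $x=\sqrt{\nu^i}-\sqrt{\nu^0}$. By Cauchy–Schwarz,

$$|\mathbb E_{\mu^i}f-\mathbb E_{\mu^0}f|\le C\rho\sqrt{\mathbb E_{\mu^0}\kappa^2}+C\rho^2. \tag{11}$$

Let $z,z'$ be assignments on $W$ that differ by one move $a\to b$ of a module $i\in I$. They determine the context $c$ and the vector $v$ of this move. Let $\chi_z$ be the indicator of $\mathbf y^W=z$. For every function $\phi$,

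$$\mathbb E_{\mu^i}\big[\chi_z\,m(c,b)\,\phi(m-\eta v)\big]=\mathbb E_{\mu^i}\big[\chi_{z'}\,m(c,a)\,\phi(m)\big]. \tag{12}$$

To see this, condition on $M^+$ and on a value of $\mathbf y^{\setminus i}$ compatible with $z$. Both sides then equal

$$\frac{\eta\,M^+(c,a)\,M^+(c,b)}{Nm(c)+1}\;\phi\big(\eta(M^+-\mathbf 1_{c,b})\big).$$

Now let $\psi$ be a $C$-Lipschitz function of the excitabilities of the modules in $I$, with $|\psi|\le C|\kappa|$. Apply (12) to $\phi=\psi/\bar m(c,b)$. Dropping the shift by $\eta v$ costs $O(\eta)$, and so does replacing $m$ by $\bar m$. By (11),

$$\mathbb E_{\mu^0}[\chi_z\psi]=\mathbb E_{\mu^0}\big[\chi_{z'}\,\psi\,e^{-\langle v,\log\bar m\rangle}\big]+O(\epsilon),\qquad \epsilon=\rho\sqrt{\mathbb E_{\mu^0}\kappa^2}+\rho^2+\eta. \tag{13}$$

Starting from any $z$, change variables in $I$ to reach the starting corner of the square. Go around the square, and then retrace the approach. This closed walk has bounded length and vector $v_s$.

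Apply (13) along the walk, beginning with $\psi=\kappa$. Each step multiplies $\psi$ by a bounded Lipschitz function, so the conditions on $\psi$ continue to hold. We obtain

$$\mathbb E_{\mu^0}[\chi_z\,\kappa(1-e^{-\kappa})]=O(\epsilon).$$

Sum over the boundedly many $z$. Since $\kappa$ is bounded, $\kappa^2\le C\kappa(1-e^{-\kappa})$. Thus $\mathbb E_{\mu^0}\kappa^2\le C\epsilon$, which implies

$$\mathbb E_{\mu^0}\kappa^2\le C(\rho^2+\eta)\le C\Big(\sum_{i\in W}\sigma_i+\eta\Big).$$

Each module belongs to $W$ for at most $C$ squares. Summing over the squares completes the proof. ∎

**Theorem 3.** *Take blanket contexts with $|B(k)|\le d$. Suppose that $m_0>0$, $\hat m\ge\delta$ and $D(m_0\|\hat p)\le\delta^2/8$. There is a constant $C=C(d,L,\delta)$ such that, if $N\ge2$ and $N\ge CK\log N$, then for all $t$*

$$\mathbb E\,D(m_t\|\hat p)\le e^{-t/(CN)}D(m_0\|\hat p)+\frac{CK\log N}{N}.$$

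*Moreover,*

$$\max_{\mathbf y}\Big|\log\frac{\pi(\mathbf y)}{\hat p(\mathbf y)}\Big|\le CK\sqrt{\frac{\log N}{N}}.$$

*Proof.* Write $D_t=D(m_t\|\hat p)$, and note that $\Gamma\le CK\log N$. By (9), after each update we have $D(m\|\hat p)\le\delta^2/4$ with probability at least $1-\eta$. On this event (5) gives $m\ge\delta/2$. So Lemma 4 applies.

On the same event, put $u=m-\hat m$ and $g=\log m-\log\hat m$. Then $\|u\|^2\le\langle u,g\rangle$ and $\|g\|\le2\|u\|/\delta$. By (3) and (4), $\|Pu\|\le\eta\sqrt{2K}$ and $\langle v_s,g\rangle=\kappa_s$. Lemma 3 gives

$$\|u\|^2\le\langle u,g-Pg\rangle+\langle Pu,g\rangle\le C\|u\|\Big(\sqrt{\textstyle\sum_s\kappa_s^2}+\eta\sqrt K\Big).$$

By (5), $D_t\le\|u\|^2/\delta$. Outside the event we use $D_t\le K\log(1/\delta)$. Lemma 4 therefore yields

$$\mathbb E D_t\le C(F_t-F_{t+1})+CK\eta. \tag{14}$$

The quantity $F_t$ is the mean of $-\log Q_{\hat p}$ minus the entropy of $(\mathbf y,M)$. This entropy lies between $0$ and $J\log(N+1)+K\log L\le\Gamma$. Hence (7) and (8) give

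$$|F_t-N\,\mathbb ED_t|\le\Gamma. \tag{15}$$

With $\Gamma'=\Gamma+CK$, inequalities (14) and (15) imply

$$F_{t+1}-\Gamma'\le\Big(1-\frac1{CN}\Big)(F_t-\Gamma').$$

Thus $F_t\le e^{-t/(CN)}F_0+\Gamma'$, and (15) gives the first claim.

By Lemma 1(b), $F_t\to-\log Q_{\hat p}(\mathcal C)$. This limit is therefore at most $\Gamma'\le CK\log N$. Lemma 2 gives the second claim. ∎

### The number of examples that the plastic network needs

**Theorem 4.** *Take blanket contexts with $|B(k)|\le d$, and let $p^*\in\mathcal P$ satisfy $m^*\ge\delta$. Let $m_0$ hold the empirical frequencies of $n$ independent examples from $p^*$. Let $N\ge2$ be a multiple of $n$ with $N\ge nK\log N$. Then, in expectation over the examples,*

$$\mathbb E\,\|\pi-p^*\|_{TV}\le C(d,L,\delta)\sqrt{K/n}.$$

*Proof.* We may assume that $n\ge CK$, since the claim is otherwise trivial. Put $\Delta=m_0-m^*$. Then $\mathbb E\|\Delta\|^2\le K/n$. Let $\mathcal E$ be the event that $\|\Delta\|$ is below a sufficiently small constant, depending on $d,L,\delta$. It fails with probability at most $CK/n$.

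On $\mathcal E$ we have $m_0>0$. By (2) and (6), $D(m_0\|\hat p)\le\|\Delta\|^2/\delta$. By (5), $\|\hat m-m^*\|\le C\|\Delta\|$, and so $\hat m\ge\delta/2$. Theorem 3, with $\delta/2$ in place of $\delta$, gives $\|\pi-\hat p\|_{TV}\le C\sqrt{K/n}$. By Pinsker's and Jensen's inequalities, it remains to show that

$$\mathbb E\big[D_{KL}(p^*\|\hat p);\,\mathcal E\big]\le CK/n. \tag{16}$$

*Linearization.* The operator $Sh=P(m^*h)$ on $\mathcal T$ is symmetric, with eigenvalues at least $\delta$. Define $h_0=S^{-1}P\Delta$ for all data sets.

On $\mathcal E$, put $h=\log\hat m-\log m^*\in\mathcal T$. Then $\hat m-m^*=m^*h+r$ with $|r|\le Ch^2$. By (4), $h-h_0=-S^{-1}Pr$. Hence

$$\|h-h_0\|\le C\|h\|_4^2\le C\|h_0\|_4^2+C\|h-h_0\|^2.$$

We also have $\|h-h_0\|\le C\|\Delta\|$, which is small on $\mathcal E$. The last term can therefore be absorbed, giving

$$\|h-h_0\|\le C\|h_0\|_4^2. \tag{17}$$

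*Fluctuations.* Write $\Delta=m^*\beta+\Delta'$, where

$$\beta(c)=\frac{m_0(c)}{m^*(c)}-1,\qquad \Delta'(c,l)=m_0(c,l)-m_0(c)\,p^*(l\mid c).$$

Since $\beta\in\mathcal T$, we have $h_0=\beta+S^{-1}P\Delta'$. For a fixed array $w$, the quantity $n\langle w,\Delta'\rangle$ is the sum over examples and modules of

$$w(c_k(\mathbf y),y^k)-\sum_lp^*(l\mid c_k(\mathbf y))\,w(c_k(\mathbf y),l).$$

Partition the graph into $d+1$ independent sets. Given the variables outside one such set, its terms are independent and centered. Hoeffding's lemma within each set and Hölder's inequality across the sets give

$$\mathbb E\,e^{\langle w,\Delta'\rangle}\le e^{(d+1)\|w\|^2/(2n)}. \tag{18}$$

Since $\|S^{-1}P\|\le1/\delta$, every entry of $S^{-1}P\Delta'$ has fourth moment at most $C/n^2$. The same holds for $\beta$, whose entries are averages of $n$ independent, bounded, centered variables. Thus $\mathbb E\|h_0\|_4^2\le C\sqrt K/n$.

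*The joint distribution.* Let $\bar v_{\mathbf y}$ be the average, over $\mathbf y'\sim p^*$, of the vector of a fixed direct walk from $\mathbf y'$ to $\mathbf y$. It does not depend on the examples, has norm at most $\sqrt{2K}$, and is orthogonal to $\beta$. For an array in $\mathcal T$, pairing with $\bar v_{\mathbf y}$ gives its potential at $\mathbf y$, centered under $p^*$. The potential of $h$ is $\log(\hat p/p^*)$. So on $\mathcal E$,

$$D_{KL}(p^*\|\hat p)=\log\sum_{\mathbf y}p^*(\mathbf y)e^{\langle\bar v_{\mathbf y},h\rangle}\le\sqrt{2K}\,\|h-h_0\|+\log\sum_{\mathbf y}p^*(\mathbf y)e^{\langle\bar v_{\mathbf y},h_0\rangle}.$$

By (17), the first term contributes at most $CK/n$ to (16). The second term is nonnegative for all data sets, because its exponent is centered. We may therefore bound its unrestricted expectation. Jensen's inequality and (18), with $w=S^{-1}P\bar v_{\mathbf y}$, bound this expectation by $CK/n$. This proves (16). ∎
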